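# The price of permutations: Tight bounds for binary space partition trees built from one ordering of the splitting rules

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Little encode proper decision trees as permutations of their $K$ splitting rules. Their first application is to binary space partitions, where they note that it had not been analyzed whether searching all permutations is exhaustive. We determine how much this search can lose in every fixed dimension $D$.

If an optimal auto-partition makes at most one cut, some permutation produces it. For every $D\ge3$, however, there are $K$ disjoint simplices for which two cuts suffice and each of the $K!$ permutations makes $\Omega(K^{D-1})$ cuts. In the plane, there are $K$ segments for which $K-1$ cuts suffice and every permutation makes $\Omega(K\log K)$. This improves the $\Omega(K\log K/\log\log K)$ bound that follows from work of Tóth.

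Both lower bounds are tight. For $D\ge 3$ we show this by proving that the plain randomized auto-partition has expected size $O(K^{D-1})$, a bound previously known for a modified algorithm. The worst-case ratio between the best permutation and the best tree is therefore $\Theta(\log K)$ in the plane and $\Theta(K^{D-2})$ in higher dimensions.

## 1 Introduction

An *auto-partition* is a decision tree over $\mathbb R^D$ whose splitting rules are supplied by the objects it separates. Its input is a *scene* $S$ of $K$ disjoint $(D-1)$-dimensional simplices, such as segments in the plane or triangles in space. Each branch node selects an object that meets its region and splits the region along that object's hyperplane. Other objects may be cut in two, and the recursion continues until no region meets an object. The size $|T|$ of the tree counts its branch nodes, and equals $K$ plus the number of cuts. The optimization problem is to find

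$$\mathit{opt}(S)=\min\{|T| : T\text{ is an auto-partition of }S\}.$$

The usual construction fixes a permutation $\pi$ of the objects and, in every region, selects the first object that meets it. Call the resulting tree $T_\pi$, and let

$$\mathit{perm}(S)=\min_\pi|T_\pi|,\qquad \mathit{rand}(S)=\frac1{K!}\sum_\pi|T_\pi|.$$

Then $K\le\mathit{opt}(S)\le\mathit{perm}(S)\le\mathit{rand}(S)$.

Permutations are central to the framework of He and Little [7]. They show that a *proper* decision tree is determined by the level order of its rules, so that $K$ rules give at most $K!$ trees. An object that has been cut, however, supplies a rule to two subtrees, and the two subtrees may need their rules in different orders. Our main theorem measures the cost of this conflict.

**Theorem 1** (*Price of permutations*). Fix $D\ge2$. Let $U_2(K)=K\log K$, and let $U_D(K)=K^{D-1}$ for $D\ge3$.

1. Every scene with $\mathit{opt}(S)\le K+1$ has $\mathit{perm}(S)=\mathit{opt}(S)$.
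2. For infinitely many $K$ there is a scene with $\mathit{perm}(S)=\Omega(U_D(K))$ and
$$\mathit{opt}(S)\le\begin{cases}2K-1,&D=2,\\ K+2,&D\ge3.\end{cases}$$
3. Every scene has $\mathit{rand}(S)=O(U_D(K))$. For $D=3$, $\mathit{rand}(S)\le10K^2$.

Over scenes with at most $K$ objects, the maximum of $\mathit{perm}(S)/\mathit{opt}(S)$ is $\Theta(\log K)$ for $D=2$ and $\Theta(K^{D-2})$ for $D\ge3$.

The planar case of part 3 is due to Paterson and Yao [9]. For $D\ge3$, parts 1 and 2 locate the exact point at which permutations stop working. With one cut they are exhaustive. With two, the best permutation can be as bad, up to a constant factor, as a random permutation is on the worst scene.

Section 2 reviews earlier work. Section 3 defines the two search spaces and proves part 1. The rest of the proof has two parts:

1. Section 4 constructs the scenes of part 2.
2. Section 5 proves part 3 by a potential argument inside the hyperplane of a single object.

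Section 6 treats more liberal ways of using a permutation, and Section 7 lists open questions.

## 2 Related studies and consequences for the permutation characterization

### Related studies

Binary space partitions were introduced by Fuchs, Kedem and Naylor [4]. For segments in the plane, Paterson and Yao [9] proved that $\mathit{rand}(S)=O(K\log K)$. Tóth showed that some scenes need size $\Omega(K\log K/\log\log K)$ under arbitrary cutting lines [10], and later that this size always suffices [11]. His is the best earlier lower bound on $\mathit{perm}$ that we know. Because it is tight, no argument that applies to all partitions can improve it. De Berg and Khosravi [3] proved that finding an optimal planar auto-partition is NP-hard.

For $D\ge3$, Paterson and Yao [9] constructed partitions of size $O(K^{D-1})$, and used orthogonal families of parallel objects to force large auto-partitions. In such scenes $\mathit{opt}$ is itself large, so they give no gap between $\mathit{perm}$ and $\mathit{opt}$.

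The $O(K^2)$ analysis in three dimensions, presented in [1, 8], does not concern $T_\pi$. It concerns an algorithm that departs from the permutation to make *free cuts*. In [1] that algorithm also applies planes to regions that their objects do not meet. De Berg, Cheong, van Kreveld and Overmars [1, Chapter 12] state the plain algorithm, remark that no analysis of its expected behavior is known, and turn to the modified one for that reason. We know of no later analysis. Part 3 of Theorem 1 supplies one.

Our constructions borrow four ideas:

- Substituting thin cyclic configurations of segments into one another comes from Tóth [10].
- Linear partitions for segments anchored on a line are standard; see [2].
- The grid of plates in Subsection 4.2 adapts the orthogonal families of [9].
- Making two branches demand opposite orders is the usual way to separate ordered from free decision diagrams [12].

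### Consequences for the permutation characterization

The encoding of [7], which also underlies [5, 6], concerns trees in which each rule occurs once. Our results do not contradict it in that setting. They concern its use in Section 5.1 of [7], where objects may be cut. That section remarks that the exhaustiveness of permutations lacks an analysis, and later treats checking every permutation as a way to obtain the smallest tree. Theorem 1 shows that this can fail by a polynomial factor.

The recursion that He and Little give for this problem chooses independently in the two subtrees, so it does search all auto-partitions. It is therefore better than permutation search in the quality of its output, by exactly the worst-case ratios of Theorem 1. For the same reason, its search space cannot be replaced by the $K!$ permutations.

## 3 Background

The dimension $D$ is fixed, and asymptotic constants may depend on it. A *scene* is a finite set of pairwise disjoint closed $(D-1)$-simplices with distinct supporting hyperplanes. For an object $v$, we write $H_v$ for its hyperplane, $v^+$ and $v^-$ for the two open half-spaces, and $\partial v$ for its relative boundary. The set of objects meeting a region $\Delta$ is $S_\Delta$.

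### 3.1 Partition trees

**Definition 2** (*Partition tree*). A partition tree of $S$ is a finite binary tree in which every node $\nu$ has an open convex *cell* $\Delta_\nu$, subject to the following conditions.

- The cell of the root is $\mathbb R^D$.
- A branch node is labeled by an object $r$ such that $H_r$ meets $\Delta_\nu$. Its children have cells $\Delta_\nu\cap r^+$ and $\Delta_\nu\cap r^-$.
- The cell of a leaf meets no object.

An object $v$ is *present* at $\nu$ if it meets $\Delta_\nu$. It is *free* at $\nu$ if it is present and $\partial v$ misses $\Delta_\nu$. It is *cut* at $\nu$ if it is present at both children. The tree is an *auto-partition* if every label is present at its node.

The label of a node is present at neither child. Any other present object is present at one child at least. The nodes where $v$ is present thus form a subtree that branches where $v$ is cut and ends in nodes labeled $v$. Writing $\mathit{cuts}(T)$ for the number of pairs $(\nu,v)$ with $v$ cut at $\nu$, we obtain

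$$|T|\ge K+\mathit{cuts}(T),\quad\text{with equality for auto-partitions.}\tag{1}$$

In [7] a leaf may retain one object, and the objective counts all nodes. Stopping an auto-partition $T$ at that point gives an objective value between $|T|$ and $2|T|+1$, so our asymptotic bounds also hold under that convention.

The *last node* of a nonempty convex set $R$ is the deepest node whose cell contains $R$. If $R$ meets an object, its last node is a branch node whose hyperplane meets $R$.

### 3.2 Two search spaces

Write $L$ for a leaf and $N(t,r,t')$ for a branch node. If $S_\Delta$ is empty, put $\mathit{genBSPs}(\Delta)=[L]$ and $\mathit{build}_\pi(\Delta)=L$. Otherwise put

$$\begin{aligned}
\mathit{genBSPs}(\Delta)&=\big[N(t,r,t')\mid r\leftarrow S_\Delta,\ t\leftarrow\mathit{genBSPs}(\Delta\cap r^+),\ t'\leftarrow\mathit{genBSPs}(\Delta\cap r^-)\big],\\
\mathit{build}_\pi(\Delta)&=N\big(\mathit{build}_\pi(\Delta\cap r^+),\,r,\,\mathit{build}_\pi(\Delta\cap r^-)\big),
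\end{aligned}$$

where, in the second line, $r$ is the first member of $S_\Delta$ in $\pi$. Then $\mathit{genBSPs}(\mathbb R^D)$ lists all auto-partitions, and $T_\pi=\mathit{build}_\pi(\mathbb R^D)$.

We prove our lower bounds for more trees than $T_\pi$.

**Definition 3** (*Following a permutation*). A partition tree *follows* $\pi$ if, at every branch node, the label is free or precedes in $\pi$ every other object present.

### 3.3 When permutations are exhaustive

**Lemma 4.** An auto-partition that cuts at most one object, any number of times, equals $T_\pi$ for some $\pi$.

*Proof.* Let $w$ be the object that is cut, or any object if none is. Every other object labels exactly one node. Form $\pi$ in three blocks. First list, in level order, the other objects whose node has no ancestor labeled $w$. Then list $w$. Finally list the remaining objects in level order.

No path contains $w$ twice, so labels increase in $\pi$ along every path. An object present at a node labels that node or one of its descendants. Each label is therefore the first object present. ∎

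With (1), this proves part 1 of Theorem 1.

## 4 Scenes on which every permutation fails

### 4.1 Segments in the plane

We arrange three groups of segments so that each points at the next, and repeat the arrangement inside each group. The crossings within a group are placed close to its endpoints, where no line from outside the group passes.

**Definition 5** (*Bundle*). A bundle is a planar scene $B$ with two disjoint open discs, its *ends*, such that every segment has one endpoint in each end. A bundle of rank $0$ has one segment. A bundle of rank $k\ge1$ is the disjoint union of three bundles $B_0,B_1,B_2$ of rank $k-1$, indexed modulo $3$, such that for each $i$:

1. The ends of $B_i$ lie inside the ends of $B$, and no line of a segment in $B\setminus B_i$ meets them.
2. There is an end of $B$ inside which the line of every segment in $B_i$ crosses the relative interior of every segment in $B_{i+1}$.

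**Lemma 6.** For every $k$, any two disjoint open discs $P,Q$ are the ends of a bundle of rank $k$.

*Proof.* We use induction, the case $k=0$ being immediate. On the line through the two centers choose distinct points $z_1,z_2\in Q$, with $z_1$ nearer to $P$. Choose $z_0\in P$ off this line. For small $\varepsilon>0$, define three segments:

- $\sigma_0$ is $z_0z_1$ translated by $\varepsilon(z_0-z_1)$;
- $\sigma_1$ joins the center of $P$ to the midpoint of $z_1z_2$;
- $\sigma_2$ is $z_2z_0$ translated by $\varepsilon(z_2-z_0)$.

Each $\sigma_i$ has an endpoint in each disc. It lies on the line $z_iz_{i+1}$, contains $z_i$ in its relative interior, and avoids $z_{i+1}$. The three segments are therefore disjoint, and no endpoint of one lies on the line of another. The line of $\sigma_i$ crosses $\sigma_{i+1}$ at $z_{i+1}\in P\cup Q$.

All these properties survive small movements of the endpoints. Take sufficiently small discs around the six endpoints, and let $B_i$ be a bundle of rank $k-1$ whose ends are the two discs of $\sigma_i$. ∎

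**Theorem 7.** For $K=3^k+1$ there is a planar scene with $\mathit{opt}(S)\le2K-1$ in which every partition tree that follows a permutation makes at least $k\,3^{k-1}$ cuts.

*Proof.* Let $B$ be a bundle of rank $k$ whose ends are the unit discs centered at $(\pm2,0)$. Obtain $S$ by adding a segment $h$ on the line $x=0$, disjoint from $B$.

*Upper bound.* Label the root $h$. This cuts each segment of $B$ once. In the half-plane $x>0$, always select a present segment $u$ whose right endpoint has the largest abscissa. A point of $H_u$ in this half-plane that belonged to another present segment would also belong to $u$. Hence $u$ cuts nothing. The other half-plane is symmetric, so the size is $2K-1$.

*Lower bound.* Let $T$ follow $\pi$, and let $B'$ be any bundle of positive rank in the recursive decomposition of $B$. By condition 1 and the position of $h$, no line of a segment outside $B'$ meets an end of $B'$.

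Let $u$ be the first segment of $B'$ in $\pi$, say $u\in B'_i$, and let $R$ be the end that condition 2 provides for $i$. The line at the last node of $R$ meets $R$, so its label belongs to $B'$. Every segment of $B'$ has an endpoint in $R$, and is thus present and not free at this node. The label must therefore be $u$. By condition 2, it cuts all $|B'|/3$ segments of $B'_{i+1}$.

For each such cut segment $v$, the bundle $B'$ is the smallest one containing $u$ and $v$. Different bundles therefore give different cuts. Each of the $k$ positive ranks contributes $3^k/3$ cuts. ∎

### 4.2 A scene that depends on one hyperplane

From now on in this section, $D\ge3$. We first build a scene whose auto-partitions are all large, but which needs no cuts once a single extra hyperplane has been applied.

**Lemma 8.** For every $m\ge1$ there is a scene $G=G^+\cup G^-$ of $2(D-1)m+2(D-2)$ objects such that:

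1. A hyperplane $H$, parallel to no hyperplane of an object, strictly separates $G^+$ from $G^-$.
2. Each of $G^+$ and $G^-$ has an auto-partition without cuts.
3. $\mathit{opt}(G)\ge m^{D-1}$.

*Proof.* Use coordinates $(x,y)$ with $y=(y_1,\dots,y_{D-1})$, and put

$$t=x-y_1,\qquad Y=\big[2D+\tfrac12,\ 2D+m+\tfrac12\big]^{D-1}.$$

The scene $G^+$ has two kinds of object.

- For $1\le j\le D-2$, a *wall* is any $(D-1)$-simplex in
$$\{t=j,\ \ -2D\le y_1\le-D,\ \ 1\le y_f\le2D\text{ for }f\ge2\}.$$
- For $1\le f\le D-1$ and $1\le i\le m$, a *plate* is a $(D-1)$-simplex in
$$\{y_f=2D+i,\ \ f-1<t<f,\ \ y_g>2D\text{ for all }g\}$$
that contains the cube $\{t=f-\frac12,\ y\in Y,\ y_f=2D+i\}$.

To obtain a plate, enclose this cube in a large $(D-2)$-simplex whose right-angled corner is the cube's lowest corner, and add an apex with $t=f-\frac14$.

Let $G^-$ be the image of $G^+$ under $(x,y)\mapsto(x,-y)$. Its walls lie in the hyperplanes $x+y_1=j$. The objects of $G$ are disjoint and have distinct hyperplanes.

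The hyperplane $y_2=0$ strictly separates $G^+$ from $G^-$, and a slight generic tilt of it gives property 1. For property 2, select the walls of $G^+$ first. They cut nothing, and each resulting slab holds one family of parallel plates. The same holds for $G^-$.

For property 3, take any auto-partition of $G$. All walls lie in the convex set $Q=\{|y_f|\le2D\text{ for all }f\}$, which the hyperplanes of the plates miss. The last node $\nu$ of $Q$ is therefore labeled by a wall, and every other node labeled by a wall is a descendant of $\nu$. By symmetry, assume that the label of $\nu$ belongs to $G^-$, with hyperplane $x+y_1=j$.

On the walls of $G^+$ we have $x+y_1=t+2y_1<0$. Hence every node labeled by a wall of $G^+$ has its cell in $\{x+y_1<j\}$.

For each of the $(m+1)^{D-1}$ points $c\in Y\cap(\mathbb Z+\frac12)^{D-1}$, consider the segment

$$I_c=\{y=c,\ 0\le t\le D-1\}.$$

The hyperplanes of the plates miss $I_c$. Since $x+y_1>4D$ on $I_c$, so do the hyperplanes of the walls of $G^-$, and so do the cells labeled by walls of $G^+$. Thus $I_c$ is never split and lies in the cell of a leaf.

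Suppose $c_f\ne c'_f$. The segment joining the points of $I_c$ and $I_{c'}$ with $t=f-\frac12$ passes through a plate. Leaf cells are convex and meet no object, so $I_c$ and $I_{c'}$ lie in different leaves. The tree therefore has at least $(m+1)^{D-1}-1\ge m^{D-1}$ branch nodes. ∎

### 4.3 Two cuts defeat every permutation

We now take two copies of $G$, and two objects $a$ and $b$ that supply their separating hyperplanes. Whichever of $a$ and $b$ is used first separates the other from the copy that needs it.

**Theorem 9.** For $D\ge3$ and $K=4(D-1)m+4D-5$ there is a scene with $\mathit{opt}(S)\le K+2$ in which every auto-partition that follows a permutation has size at least $m^{D-1}$.

*Proof.* Use coordinates $z_1,\dots,z_D$ and the involution

$$\iota(z_1,z_2,z_3,z_4,\dots)=(z_2,z_1,-z_3,z_4,\dots).$$

Let $a$ be a $(D-1)$-simplex in $\{z_1=0,\ z_2<0,\ |z_3|\le1\}$ with vertices strictly on both sides of $z_3=0$. Put $b=\iota(a)$ and $Q=\operatorname{conv}(a\cup b)$. Let $h$ be a $(D-1)$-simplex in $z_3=0$ that is disjoint from $Q$.

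*Placing the copies.* By property 1 of Lemma 8, some direction is parallel to $H$ and to no hyperplane of an object of $G$. Choose affine coordinates for $G$ in which $H$ is $z_1=0$ and this direction is the $z_3$-axis. Each object's hyperplane then has the form $z_3=\alpha+\sum_{i\ne3}\beta_iz_i$.

Scale $z_3$ by $\varepsilon^2$ and the other coordinates by $\varepsilon$, and translate by $p=(0,1,2,0,\dots,0)$. Call the image $G_a$, and put $G_b=\iota(G_a)$. The hyperplane $H$ becomes $H_a$, and the hyperplanes of the objects become

$$z_3=2+\varepsilon^2\alpha+\varepsilon\sum_{i\ne3}\beta_i(z_i-p_i).$$

For small $\varepsilon$, the set $C=\operatorname{conv}(G_a)$ lies within distance $\frac12$ of $p$, and these hyperplanes miss $Q$ and $\iota(C)$. By symmetry, the hyperplanes of $G_b$ miss $Q$ and $C$. Let $S=G_a\cup G_b\cup\{a,b,h\}$.

*Upper bound.* Label the root $h$, which cuts only $a$ and $b$. In $z_3>0$ the objects present are $a$, $b$ and those of $G_a$. Select $a$. Its hyperplane misses $b$ and separates the two halves of $G_a$. Continue with the trees of property 2, whose hyperplanes also miss $b$, and finally select $b$. Treat $z_3<0$ symmetrically, starting with $b$. Exactly two cuts are made.

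*Lower bound.* Let the auto-partition $T$ follow $\pi$. By symmetry, assume that $b$ precedes $a$. We claim that no node whose cell meets $C$ is labeled $a$.

Suppose $\nu$ is such a node, and let $\mu$ be the first node labeled $a$ or $b$ on the path from the root to $\nu$. Apart from $H_h$, every hyperplane used above $\mu$ misses $Q$. Since $\Delta_\mu$ meets $Q$, it contains $Q\cap\{z_3>0\}$ or $Q\cap\{z_3<0\}$. So $a$ and $b$ each have a vertex in $\Delta_\mu$. Both are present and neither is free, and the label of $\mu$ must be $b$. But $H_b=\{z_2=0\}$ strictly separates $a$ from $C$, so no cell below $\mu$ meets both. This contradicts the choice of $\nu$.

The hyperplanes of $b$, $h$ and $G_b$ all miss $C$. By the claim, a node whose cell meets $C$ and whose label is outside $G_a$ has exactly one child whose cell meets $C$. Replace each such node by that child, and replace each remaining subtree whose cell misses $C$ by a leaf. The intersections of the surviving cells with $C$ do not change, so the result is an auto-partition of $G_a$. Property 3 gives $|T|\ge m^{D-1}$. ∎

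Theorems 7 and 9 prove part 2 of Theorem 1.

## 5 Complexity of the tree built from a random permutation

In this section $\pi$ is uniformly random, and all nodes belong to $T_\pi$.

The planar argument of [9] is short. If $u$ cuts the $i$-th segment met by one of the two rays extending it, then $u$ precedes the first $i$ segments on that ray. This has probability $1/(i+1)$, so $\mathit{rand}(S)\le K+2K\ln K$.

For $D\ge3$ we reverse the count. We fix an object $a$ and count the nodes at which $a$ is present and $H_a$ crosses the label. This quantity can be studied inside $H_a$, by induction on the dimension.

### 5.1 Labels are uniform

**Lemma 10.** For every real function $\varphi$ of a cell and an object,

$$\mathbb E\sum_\nu\varphi(\Delta_\nu,\mathit{label}(\nu))=\mathbb E\sum_\nu\frac1{|S_{\Delta_\nu}|}\sum_{v\in S_{\Delta_\nu}}\varphi(\Delta_\nu,v),$$

where $\nu$ ranges over the branch nodes.

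*Proof.* Consider a possible path from the root, with cells $\Delta_0,\dots,\Delta_s$ and labels $b_0,\dots,b_{s-1}$. It occurs exactly when each $b_i$ is first in $S_{\Delta_i}$. For $i<s$ we have $S_{\Delta_s}\subseteq S_{\Delta_i}\setminus\{b_i\}$. The event is therefore unchanged when the members of $S_{\Delta_s}$ are permuted among their positions in $\pi$. Given the path, the next label is uniform on $S_{\Delta_s}$. Sum over the finitely many possible paths. ∎

### 5.2 Chords and chains

Fix an object $a$. The letter $F$ denotes an affine subspace of $H_a$ of dimension at least one.

**Definition 11** (*Chord*). A cell $\Delta$, or its node, is *$F$-active* if $a\cap F\cap\Delta\ne\emptyset$. An *$F$-chord* of an $F$-active cell $\Delta$ is an object $v\ne a$ that meets $F\cap\Delta$ while $\partial v$ does not. An object $v$ is *transversal* to $F$ if $F$ meets its relative interior and $F\not\subseteq H_v$.

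For a chord $v$, the convex set $H_v\cap F\cap\Delta$ meets $v$ and misses $\partial v$. Hence

$$H_v\cap F\cap\Delta\subseteq v.\tag{2}$$

For every other object $u$, the convex set $u\cap F\cap\Delta$ therefore lies strictly on one side of $H_v$. Taking $u=a$ shows that chords are transversal.

**Definition 12** (*Chain and potential*). An *$F$-chain* of $\Delta$ is a sequence $v_1,\dots,v_k$ of distinct $F$-chords such that $H_{v_i}$ separates $a\cap F\cap\Delta$ from $v_l\cap F\cap\Delta$ whenever $i<l$. Its cost is $\mathit{har}(k)=\sum_{i=1}^k1/i$. The potential $\Psi_F(\Delta)$ is the least total cost of a partition of the $F$-chords into chains. It is zero if $\Delta$ is not $F$-active.

A subsequence of a chain is a chain, so any cover by chains bounds $\Psi_F$ from above. Fix one optimal partition for every pair $(F,\Delta)$, independently of $\pi$.

We also need to count parts of boundaries. Let $\dim F=j\ge2$, and let $v$ be transversal to $F$. The flat $H_v\cap F$ has dimension $j-1$ and contains a relative interior point of $v$. Each of the $D$ facets of $v$ thus meets $F$ in dimension at most $j-2$.

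Divide $\partial v\cap F$ into *pieces* according to the sign ($+$, $-$ or $0$) of a point with respect to each of the $K$ hyperplanes. By the standard bound for hyperplane arrangements, there are $O(K^{j-2})$ pieces. For $j=2$ there are at most two, since $\partial v\cap F$ consists of two points. Every cell either contains a given piece or misses it.

### 5.3 The change in potential at a node

Let $\dim F\ge2$, and let $\nu$ be an $F$-active branch node with label $b$. We define three quantities, all of which are zero at other nodes.

- A transversal object $v$ is *lost* at $\nu$ if some point of $\partial v\cap F\cap\Delta_\nu$ lies in the cell of no $F$-active child. Let $\lambda_F(\nu)$ be the number of lost objects.
- The *gain* $\gamma_F(\nu)$ is $2\lambda_F(\nu)+2\Psi_{F\cap H_b}(\Delta_\nu)$ if both children are $F$-active, and $2\lambda_F(\nu)$ otherwise.
- The *drop* $\delta_F(\nu)$ is $\mathit{har}(k)-\mathit{har}(i-1)$ if $b$ is the $i$-th member of a chain of length $k$ in the fixed partition. It is zero if $b$ is not an $F$-chord.

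If both children are $F$-active, then $a\cap F\cap\Delta_\nu$ has points on both sides of $H_b$. In that case $F\cap H_b$ has dimension $\dim F-1$, and $\nu$ is active for it.

**Lemma 13.** If a branch node $\nu$ has cell $\Delta$ and child cells $\Delta^+,\Delta^-$, then

$$\Psi_F(\Delta^+)+\Psi_F(\Delta^-)\le\Psi_F(\Delta)-\delta_F(\nu)+\gamma_F(\nu).$$

*Proof.* If no child is active, this follows from $\delta_F(\nu)\le\Psi_F(\Delta)$. Otherwise we cover the chords of the active children by three kinds of chain.

*Inherited chains.* Let $v_1,\dots,v_k$ be a chain of the fixed partition of $\Delta$, and let $\Delta'$ be an active child cell. If $v_l$ meets $F\cap\Delta'$, so does every $v_i$ with $i<l$. Indeed, a segment from $a$ to $v_l$ within $F\cap\Delta'$ crosses $H_{v_i}$, and by (2) it does so in $v_i$. The members meeting $F\cap\Delta'$ thus form a prefix, which is a chain of $\Delta'$.

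If both children are active, we keep only the longer of the two prefixes, breaking ties arbitrarily. Each chain is then passed to a single child. If the label is $v_i$, only one child is active, and it inherits at most $v_1,\dots,v_{i-1}$. The inherited chains cost at most $\Psi_F(\Delta)-\delta_F(\nu)$ in total.

*Singletons.* Each lost object forms a chain of length one in each child of which it is a chord. These cost at most $2\lambda_F(\nu)$.

*Chains from the splitting hyperplane.* Put $F'=F\cap H_b$. Let $v$ be a chord of an active child cell $\Delta'$ that is still uncovered there, and let $\Delta''$ be the other child cell. We claim that $\Delta''$ is active, that $v$ meets $F\cap\Delta''$, and that $\partial v$ misses $F'\cap\Delta$.

- If $v$ is an $F$-chord of $\Delta$, it belongs to a discarded prefix, and hence to the prefix kept for $\Delta''$. All three statements follow.
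- Otherwise $\partial v\cap F\cap\Delta$ is nonempty. It misses $\Delta'$, and $v$ is transversal and not lost. So this set lies entirely in $\Delta''$, which is active. Again all three statements follow.

By convexity $v$ meets $F'\cap\Delta$, so $v$ is an $F'$-chord of $\Delta$.

Now restrict each chain in the fixed partition for $(F',\Delta)$ to those members that are $F$-chords of $\Delta'$. We check that the result is an $F$-chain of $\Delta'$. Let $u$ come before $v$ in it, and choose $p\in a\cap F'\cap\Delta$ and $q\in v\cap F'\cap\Delta$. These points lie strictly on opposite sides of $H_u$. By convexity, $p$ is in the closure of $a\cap F\cap\Delta'$ and $q$ is in the closure of $v\cap F\cap\Delta'$. By (2), each of these two sets lies on one side of $H_u$. They therefore lie on opposite sides.

The restricted chains are needed only when both children are active, and they cost at most $\Psi_{F'}(\Delta)$ per child. Adding the three costs proves the lemma. ∎

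Put $\Gamma_F=\sum_\nu\gamma_F(\nu)$. For $\dim F\ge2$ the root has no chords, because by (2) a chord would contain a whole line. Its potential is therefore zero. Summing Lemma 13 over all branch nodes gives

$$\sum_\nu\delta_F(\nu)\le\Gamma_F.\tag{3}$$

No node labeled $b$ is an ancestor of another. Summing Lemma 13 over the proper ancestors of these nodes gives, for every object $b$,

$$\sum_{\nu\text{ labeled }b}\Psi_F(\Delta_\nu)\le\Gamma_F.\tag{4}$$

### 5.4 The total gain

The next lemma takes the place of (4) for lines.

**Lemma 14.** For every object $b\ne a$ and every line $\ell\subseteq H_a\cap H_b$,

$$\mathbb E\sum_{\nu\text{ labeled }b}\Psi_\ell(\Delta_\nu)\le2.$$

*Proof.* We may assume that $\ell$ meets $a$, so that $\ell\setminus a$ consists of two rays. Each $\ell$-chord meets $\ell$ in a single point. The chords of a cell on one ray, ordered by distance from $a$, form a chain.

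Fix a ray. An $\ell$-active cell with a chord on this ray contains the ray's origin. Nodes labeled $b$ have disjoint cells, so at most one of them has such a chord. Let $X$ be the number of its chords on the ray, with $X=0$ if there is no such node.

If $X\ge k$, the first $k$ transversal objects along the ray are present at that node. They do not depend on $\pi$, and they differ from $b$ because $\ell\subseteq H_b$. Since $b$ must precede all of them, $\Pr[X\ge k]\le1/(k+1)$. Hence

$$\mathbb E\,\mathit{har}(X)=\sum_{k\ge1}\frac{\Pr[X\ge k]}k\le\sum_{k\ge1}\frac1{k(k+1)}=1.$$

Adding the two rays completes the proof. ∎

**Lemma 15.** If $\dim F=j\ge2$, then $\mathbb E\,\Gamma_F=O(K^{j-1})$. For $j=2$, $\mathbb E\,\Gamma_F\le8(K-1)$.

*Proof.* The $F$-active nodes whose cells contain a given piece form a path starting at the root. The piece can make its object lost only at the final node of that path. So $\sum_\nu\lambda_F(\nu)$ is at most the total number of pieces. This is $O(K^{j-1})$, and at most $2(K-1)$ for $j=2$. By the definition of the gain,

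$$\Gamma_F\le2\sum_\nu\lambda_F(\nu)+2\sum_b\ \sum_{\nu\text{ labeled }b}\Psi_{F\cap H_b}(\Delta_\nu),$$

where $b$ ranges over the at most $K-1$ objects with $\dim(F\cap H_b)=j-1$.

For $j=2$, each inner sum has expectation at most $2$ by Lemma 14. For $j\ge3$, it is at most $\Gamma_{F\cap H_b}$ by (4). The flat $F\cap H_b$ does not depend on $\pi$, so by induction this has expectation $O(K^{j-2})$. ∎

### 5.5 The expected size

**Theorem 16.** For $D\ge3$, every scene has $\mathit{rand}(S)=O(K^{D-1})$. For $D=3$, $\mathit{rand}(S)\le K+10K(K-1)$.

*Proof.* Say that $u$ *crosses* $v$ in $\Delta$ if both meet $\Delta$ and $v\cap\Delta$ has points strictly on both sides of $H_u$. The number of cuts at a node is the number of objects that its label crosses.

Averaged over the possible labels of a cell, this equals the number of objects that cross the label, since both averages count the same ordered pairs. Two applications of Lemma 10 give

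$$\mathbb E\,\mathit{cuts}(T_\pi)=\sum_{a\in S}\mathbb E\,Z_a,$$

where $Z_a$ counts the nodes in whose cell $a$ crosses the label.

Fix $a$ and put $F=H_a$. A node $\nu$ counted by $Z_a$ is $F$-active. Its label $v$ is transversal to $F$ and meets $F\cap\Delta_\nu$. There are two cases.

*Case 1: $v$ is not an $F$-chord.* Then $\Delta_\nu$ contains a piece of $\partial v\cap F$. Nodes labeled $v$ have disjoint cells, so each piece accounts for at most one node. There are $O(K^{D-2})$ such nodes, and at most $2(K-1)$ for $D=3$.

*Case 2: $v$ is an $F$-chord.* For a chain of length $k$, the drops of its members sum to

$$\sum_{i=1}^k\big(\mathit{har}(k)-\mathit{har}(i-1)\big)=k.$$

Over all possible labels of a cell, the drops thus sum to the number of chords. By Lemma 10, the expected number of nodes labeled by an $F$-chord equals $\mathbb E\sum_\nu\delta_F(\nu)$. By (3) and Lemma 15, this is $O(K^{D-2})$, and at most $8(K-1)$ for $D=3$.

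Sum over $a$ and apply (1). ∎

This proves part 3 of Theorem 1. The upper bounds on the ratio follow from $\mathit{opt}(S)\ge K$. The lower bounds follow from Theorems 7 and 9, in which consecutive admissible values of $K$ differ by a bounded factor. The proof of Theorem 1 is complete.

## 6 Extension to free cuts and extended hyperplanes

The modified algorithm in [1] differs from $\mathit{build}_\pi$ in two ways: it makes free cuts, and it applies hyperplanes to cells in which their objects are absent. We examine each change.

### 6.1 Free cuts

**Corollary 17.** Modify $\mathit{build}_\pi$ so that, in some cells, it selects a free object by a rule depending only on the scene and the cell. Parts 2 and 3 of Theorem 1, and the resulting ratios, remain true.

*Proof.* The modified trees are auto-partitions that follow $\pi$, so Theorems 7 and 9 apply.

If $b$ is free at $\nu$, then $H_b\cap\Delta_\nu\subseteq b$. A node with a free label therefore cuts nothing, which also preserves the planar argument. For $a\ne b$, such a node is active for no line in $H_a\cap H_b$, so Lemma 14 still holds. Lemma 13 holds for any label, and (3), (4) and Lemma 15 follow as before.

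Lemma 10 holds, with the same proof, when its sums are restricted to the nodes whose label is chosen by $\pi$. Drops are nonnegative, so the proof of Theorem 16 applies to these nodes. ∎

### 6.2 Extended hyperplanes

Theorem 7 already allows labels that are absent from their cells. Theorem 9 does not, and its proof depends on this restriction. In three dimensions a different scene shows that the linear gap survives both changes.

**Theorem 18.** For $K=2m+1$ there is a scene in $\mathbb R^3$ with $\mathit{opt}(S)\le2K-1$ in which every partition tree that follows a permutation makes at least $m^2$ cuts.

*Proof.* Put $M=4m^2$. For $1\le i\le m$, define the affine function $g_i(x)=x^2-(x-i)^2$. Let $A_i$ be the triangle in the plane $y=g_i(x)$ whose vertices have $(x,z)$-coordinates

$$(-1,2M),\qquad(i,2M),\qquad(i,-M).$$

Let $B_i$ be its image under $(x,y,z)\mapsto(-x,z,y)$, which lies in the plane $z=g_i(-x)$. Add a triangle $h$ in $x=0$, disjoint from the others.

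The following facts hold, together with their mirror images.

1. The planes of distinct $A_i$ and $A_l$ meet only where $x=(i+l)/2$. For $i<l$, the plane of $A_l$ therefore misses $A_i$.
2. On $A_i\cap\{x\le0\}$ we have $z\ge M/2>x^2\ge g_j(-x)$. This part of $A_i$ therefore misses the plane of every $B_j$.

In particular, the triangles are disjoint.

*Upper bound.* Label the root $h$, making $2m$ cuts. In $x>0$, use the order $A_m,\dots,A_1,B_1,\dots,B_m$. By the two facts, a label $A_i$ cuts nothing. A label $B_j$ is selected only when no $A_i$ is present, and the planes of the $B_j$ are disjoint in $x>0$, so it also cuts nothing. Use the mirror order in $x<0$. The size is $2K-1$.

*Lower bound.* Let $T$ follow $\pi$, and fix $i$ and $j$. We show that the earlier of $A_i$ and $B_j$ cuts the later. By symmetry, assume that $A_i$ is earlier. Consider

$$p=(-1,\ g_i(-1),\ 2M),\qquad q=(-j,\ g_i(-j),\ j^2).$$

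The point $p$ is a vertex of $A_i$. Since $-M<g_i(-j)<0$, the point $q$ is interior to the edge of $B_j$ at $x=-j$, and that edge crosses $H_{A_i}$ at $q$.

The segment $pq$ lies in $H_{A_i}\cap\{x\le-1\}$, so it misses $H_h$ and the planes of the other $A_l$. For $l\ne j$, the affine function $z-g_l(-x)$ is positive at $p$ and equals $(j-l)^2$ at $q$. Thus $pq$ misses the plane of $B_l$ as well.

The last node of $pq$ is therefore labeled $A_i$ or $B_j$. Both objects have a boundary point in its cell, so both are present and neither is free. The label is $A_i$, and it cuts $B_j$. The $m^2$ pairs give $m^2$ distinct cuts. ∎

## 7 Discussion and Conclusions

The permutation encoding of proper decision trees extends to auto-partitions in which one rule is repeated. For $D\ge3$ it extends no further, even approximately: two repeated rules can make every permutation worse than the optimum by a factor of order $K^{D-2}$. In the plane the worst factor is of order $\log K$, and no rule for ordering the segments can reach Tóth's $O(K\log K/\log\log K)$ bound.

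The upper bound shows that one random permutation attains the same worst-case ratios, up to constants, as a search through all $K!$ of them. It also shows that the simplest randomized algorithm has expected size $O(K^{D-1})$ without either of the modifications used in its earlier analysis.

Two questions remain open. The small trees for our planar scenes make linearly many cuts, and we do not know whether $\mathit{perm}(S)$ can be superlinear in the plane when $\mathit{opt}(S)=K+O(1)$. For $D\ge4$, we have not determined the price of a permutation when hyperplanes may also be applied to cells that their objects do not meet.
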